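\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\AND}{\mathbin{\mathrm{AND}}}
\newcommand{\OPT}{\mathbin{\mathrm{OPT}}}
\newcommand{\UNION}{\mathbin{\mathrm{UNION}}}
\newcommand{\FILTER}{\mathbin{\mathrm{FILTER}}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\bound}{\operatorname{bound}}
\newcommand{\key}{\operatorname{key}}
\newcommand{\bit}{\operatorname{bit}}
\newcommand{\bits}{\operatorname{bits}}
\newcommand{\Yes}{\operatorname{Yes}}
\newcommand{\Any}{\operatorname{Any}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\eval}{\textsc{Evaluation}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\PNP}{\mathrm{P}^{\mathrm{NP}[\log^2]}}
\newcommand{\PSig}{\mathrm{P}^{\Sigma^p_{d+1}[\log^2]}}

\begin{document}

\title{A Dichotomy for SPARQL Evaluation over Fixed Datasets and Hereditary Classes of Shapes}
\author{Claude}
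\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Evaluating SPARQL graph patterns built with AND, UNION, OPT and FILTER is PSPACE-complete, and it is known to remain so with OPT alone. We determine which datasets and which parse trees produce this hardness. Fix a finite RDF dataset without blank nodes and a class of parse-tree shapes closed under deleting operands, with filters either allowed everywhere or forbidden. We prove that evaluation is then PSPACE-complete or in the polynomial hierarchy, according to an explicit criterion. In particular, OPT alone is PSPACE-hard over a fixed dataset of two triples, on patterns that are one chain of Cartesian products. If at most $d$ optional parts whose mandatory part exceeds a fixed width are nested, evaluation with all four operators is complete for polynomial time with $O(\log^2 n)$ queries to $\Sigma^p_{d+1}$. Finally, for every such dataset and every set of operators containing OPT, we show that evaluation is in P or is complete for NP, $\PNP$ or PSPACE.
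\end{abstract}

\section{Introduction}

SPARQL is the standard query language for RDF. Its core is an algebra of graph patterns with four operators: AND, UNION, FILTER and the optional match OPT. P\'erez, Arenas and Gutierrez~\cite{PAG06} gave this algebra a compositional semantics. They proved that deciding whether a mapping is an answer to a pattern is PSPACE-complete, by a reduction that uses AND, UNION and OPT over a dataset of four triples. Schmidt, Meier and Lausen~\cite{SML} then showed that OPT alone suffices, in a theorem stated with the dataset as part of the input. They also showed that bounding the nesting of OPT puts the problem in the polynomial hierarchy (PH).

These results identify the operator responsible for PSPACE-hardness. They do not say which uses of it are hard, or over which data. We answer both questions with one criterion. It shows that deep nesting of OPT is not enough, while very little else is needed.

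\paragraph{Contributions}
We work with set semantics and with finite datasets without blank nodes. The \emph{shape} of a pattern is its parse tree with the filters and the contents of the triple patterns erased. A class of shapes is \emph{hereditary} if it is closed under deleting operands. Restrictions on the binary operators, bounds on nesting and the requirement that UNION occur only at the top all define hereditary classes. We prove the following.

\begin{itemize}
\item \emph{A stronger lower bound.} OPT alone is PSPACE-hard over the dataset $\{(a,a,a),(a,a,b)\}$, even for chains $K_1\OPT(K_2\OPT\cdots)$ in which each $K_i$ is a Cartesian product of one-variable triple patterns. Over a single triple, OPT alone is in P (Corollary~\ref{cor:two}, Theorem~\ref{thm:ops}).

\item \emph{A dichotomy.} For every dataset and every hereditary class of shapes, with filters allowed everywhere or nowhere, evaluation is PSPACE-complete or in PH. The criterion involves three types of datasets and eight families of shapes, which we call staircases (Theorem~\ref{thm:main}).

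\item \emph{Exact bounds for every dataset.} For every set of operators containing OPT, evaluation over a fixed dataset is in P or is complete for NP, $\PNP$ or PSPACE, and we say which (Theorem~\ref{thm:ops}).

\item \emph{The nesting that matters.} Only OPT nodes with a wide left operand make the problem climb PH. With at most $d$ of them nested, and no limit on the other OPT nodes, evaluation with all four operators is $\PSig$-complete (Theorem~\ref{thm:rank}).
\end{itemize}

\subsection{Related Work}

\paragraph{Works on the complexity of SPARQL.}
The closest results are those of \cite{PAG06,PAG09} and \cite{SML}. Besides the hardness of OPT alone, Schmidt et al.\ classify the OPT-free fragments. They also prove $\Sigma^p_{r+1}$-completeness for OPT-rank at most $r$, where the OPT-rank is the largest number of OPT nodes on a branch of the parse tree. We take from~\cite{PAG06} the idea of simulating quantifiers by a chain of optionals, and from~\cite{SML} the idea that OPT can stand in for AND. The main new step in our lower bound is to make the chain compute the quantifier-free matrix as well.

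A second line of work restricts the occurrences of variables. Evaluation is coNP-complete for well-designed~\cite{PAG09} and weakly well-designed~\cite{KK} patterns. Tractable classes within these fragments are characterized by Romero~\cite{Romero} and by Mengel and Skritek~\cite{MS}. Our results restrict the shape and leave the variables free, so they are incomparable with these. Tabulating the information that crosses a small interface, as our upper bounds do, was used for well-designed patterns by Barcel\'o, Pichler and Skritek~\cite{BPS}.

\paragraph{Works on fixed structures and on bounded queries.}
Madelaine and Martin~\cite{MM} classify model checking over a fixed structure for fragments of first-order logic. The datasets that we call boxes are a many-sorted analogue of the structures that are trivial for equality-free logic. The class $\PNP$ and its relatives were studied by Castro and Seara~\cite{CS}. Schnoebelen~\cite{Sch}, extending the trees of NP queries of Gottlob~\cite{Got}, obtained problems complete for $\PNP$ from tree-shaped oracle circuits and temporal logics. Our arguments for this class are in the same spirit. They also use Krentel's description of the correct oracle answers as a maximum~\cite{Kre}.

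\paragraph{Organization of the paper}
Section~\ref{sec:def} defines patterns, shapes and types of datasets. Section~\ref{sec:main} states the classification. Section~\ref{sec:rank} studies the classes that fall in PH, and Section~\ref{sec:concl} concludes. All proofs are in Appendix~\ref{app}.

\section{Syntax, Semantics and Shapes}\label{sec:def}

A \emph{term} is an IRI or a literal, and a \emph{dataset} is a finite set of RDF triples of terms. No pattern has a solution over the empty dataset, so datasets are assumed nonempty.

\subsection{Graph pattern expressions}

We use the language of~\cite{PAG06}. A \emph{triple pattern} is a triple of terms and variables.\footnote{In our reductions a term occurs only in positions that it occupies in the dataset. So it does not matter whether literals are allowed as predicates of triple patterns.} \emph{Patterns} are built from triple patterns with the binary operators AND, UNION and OPT, and with $P\FILTER R$. The condition $R$ is a Boolean combination of atoms $\bound(?X)$, $?X=c$ and $?X=\,?Y$ over variables of $P$. An equality involving an unbound variable is false.

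A \emph{mapping} is a finite partial function from variables to terms. Two mappings are \emph{compatible}, written $\mu\sim\nu$, if they agree wherever both are defined. For sets of mappings, put
\begin{align*}
\Omega_1\Join\Omega_2&=\{\mu\cup\nu\mid \mu\in\Omega_1,\ \nu\in\Omega_2,\ \mu\sim\nu\},\\
\Omega_1\smallsetminus\Omega_2&=\{\mu\in\Omega_1\mid \mu\not\sim\nu\text{ for all }\nu\in\Omega_2\}.
\end{align*}
The set $\sem{P}_D$ of \emph{solutions} of $P$ over $D$ is defined as follows, where we omit $D$:
\begin{align*}
\sem{t}&=\{\mu\mid\dom(\mu)=\var(t),\ \mu(t)\in D\},\\
\sem{P_1\AND P_2}&=\sem{P_1}\Join\sem{P_2},\\
\sem{P_1\UNION P_2}&=\sem{P_1}\cup\sem{P_2},\\
\sem{P_1\OPT P_2}&=(\sem{P_1}\Join\sem{P_2})\cup(\sem{P_1}\smallsetminus\sem{P_2}),\\
\sem{P\FILTER R}&=\{\mu\in\sem{P}\mid\mu\models R\}.
\end{align*}
The problem \eval\ asks, given $D$, $P$ and $\mu$, whether $\mu\in\sem{P}_D$. It is in PSPACE~\cite{PAG06}. Completeness always refers to polynomial-time many-one reductions. We write $\mathrm{P}^{\mathcal{C}[\log^2]}$ for polynomial time with $O(\log^2 n)$ adaptive queries to an oracle in $\mathcal{C}$.

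\subsection{Shapes of patterns}

The \emph{shape} of a pattern is obtained by dropping its filters and replacing every triple pattern by $\bullet$. A \emph{minor} of a shape is obtained by repeatedly replacing a subexpression $(s_1\ \mathrm{op}\ s_2)$ by $s_1$ or by $s_2$. A class of shapes is \emph{hereditary} if it is closed under minors. By Kruskal's tree theorem~\cite{Kru}, such a class is described by finitely many excluded minors, so membership in it can be tested in polynomial time.

A \emph{kind} consists of an operator, AND or OPT, and a side, left or right. The \emph{comb} of that kind on $s_1,\dots,s_n$ is $s_1\ \mathrm{op}\ \cdots\ \mathrm{op}\ s_n$, associated to that side.

\begin{definition}
A \emph{staircase} of kind $\theta$ is a shape
\[
K_1\OPT(K_2\OPT(\cdots\OPT K_n)\cdots)
\]
in which every \emph{step} $K_i$ is a comb of kind $\theta$ on copies of $\bullet$. A \emph{forked staircase} is defined in the same way, with $(\bullet\UNION\bullet)$ in place of $\bullet$.

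A class of shapes is \emph{steep} if, for some kind, it contains all staircases of that kind. It is \emph{fork-steep} if, for some kind, it contains all forked staircases of that kind.
\end{definition}

\subsection{Types of datasets}

\begin{definition}
A \emph{box} is a dataset $A_1\times A_2\times A_3$ in which any two of the sets $A_i$ are equal or disjoint. The distinct sets among them are its \emph{sorts}. The \emph{type} of a dataset depends on whether filters are allowed:
\begin{center}
\upshape
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\hline
 & Filters forbidden & Filters allowed\\
\hline
Type 0 & a box with one sort & $\{(a,a,a)\}$ for some $a$\\
Type 1 & any other box & any other single triple\\
Type 2 & not a box & at least two triples\\
\hline
\end{tabular}
\end{center}
\end{definition}

\begin{example}
The dataset $\{(s,p,0),(s,p,1)\}$ is a box with three sorts. It has type~1 without filters and type~2 with them. Two datasets will recur:
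\[
D_1=\{(a,a,a)\},\qquad D_2=\{(a,a,a),(a,a,b)\}.
\]
The second is a Cartesian product but not a box, since $\{a\}$ and $\{a,b\}$ overlap. So $D_1$ has type~0 and $D_2$ has type~2 under both conventions.
\end{example}

\section{Complexity of Evaluation over a Fixed Dataset}\label{sec:main}

Filters are either allowed everywhere or forbidden, and types refer to this choice. We write $\eval(\cS)$ for the restriction of \eval\ to patterns with shape in $\cS$, and $\eval(\cS,D)$ when the dataset is also fixed to be $D$. We begin with the lower bound.

\begin{theorem}\label{thm:stairs}
Fix a kind $\theta$ and a dataset $D$. If $D$ has type~2, evaluation over $D$ is PSPACE-complete for staircases of kind $\theta$. If $D$ has type~1, it is PSPACE-complete for forked staircases of kind $\theta$.
\end{theorem}

The members of each step in the reduction share no variables. This gives the following special case.

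\begin{corollary}\label{cor:two}
Evaluation over $D_2$ is PSPACE-complete for staircases that use only OPT, whose triple patterns have the form $(a,a,?X)$ or $(?X,a,a)$, and in which no variable occurs twice in a step.
\end{corollary}

Our main theorem states that, unless $\mathrm{PH}=\mathrm{PSPACE}$, Theorem~\ref{thm:stairs} accounts for every hereditary class that is PSPACE-hard.

\begin{theorem}\label{thm:main}
Let $\cS$ be a hereditary class of shapes and $D$ a dataset. Then $\eval(\cS,D)$ is PSPACE-complete if
\begin{enumerate}
\item $D$ has type~2 and $\cS$ is steep, or
\item $D$ has type~1 and $\cS$ is fork-steep.
\end{enumerate}
In every other case it is in PH. Moreover, if $\cS$ is not steep, then $\eval(\cS)$ is in PH, even with filters and with the dataset as part of the input.
\end{theorem}

When only the operators are restricted, the cases inside PH can be located exactly.

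\begin{theorem}\label{thm:ops}
Let $O\subseteq\{\mathrm{AND},\mathrm{UNION},\mathrm{OPT},\mathrm{FILTER}\}$ contain $\mathrm{OPT}$, and fix a dataset $D$. Evaluation over $D$ of patterns with operators in $O$ has the following complexity.
\begin{center}
\upshape\small
\begin{tabular}{l@{\quad}l@{\quad}l@{\quad}l}
\hline
Type of $D$ & No UNION & UNION, no FILTER & UNION and FILTER\\
\hline
0 & in P & NP-complete & $\PNP$-complete\\
1 & in P & PSPACE-complete & PSPACE-complete\\
2 & PSPACE-complete & PSPACE-complete & PSPACE-complete\\
\hline
\end{tabular}
\end{center}
\end{theorem}

No entry depends on whether AND is available.

\section{On Patterns without Large Staircases}\label{sec:rank}

\subsection{Width and rank}

Two measures of a shape bound the number of its solutions. The \emph{width} $w$ counts choices of triples, and the \emph{union width} $u$ counts choices at unions:
\begin{align*}
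w(\bullet)&=1, & w(s_1\UNION s_2)&=\max\{w(s_1),w(s_2)\},\\
u(\bullet)&=0, & u(s_1\UNION s_2)&=\max\{1,u(s_1),u(s_2)\}.
\end{align*}
At AND and at OPT, each measure is the sum of its values on the two operands.

\begin{definition}
Let $m\in\{w,u\}$ and $k\geq1$. The rank $r^m_k(s)$ is the maximum, over all root-to-leaf paths of $s$, of the number of nodes $(s_1\OPT s_2)$ with $m(s_1)>k$ at which the path enters $s_2$.
\end{definition}

Patterns inherit these measures from their shapes. The rank never exceeds the OPT-rank of~\cite{SML}, and it can be much smaller.

\begin{example}
The chain of triple patterns $t_1\OPT(t_2\OPT(\cdots\OPT t_n)\cdots)$ has OPT-rank $n-1$, but $r^w_1=0$. A staircase with $n$ steps, each with more than $k$ leaves, has $r^w_k=n-1$.
\end{example}

Staircases are the only obstruction to bounded rank.

\begin{proposition}\label{prop:ramsey}
Let $\cS$ be hereditary. If $\cS$ is not steep, there is $k$ such that $r^w_k\leq k$ on $\cS$. If $\cS$ is not fork-steep, there is $k$ such that $r^u_k\leq k$ on $\cS$.
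\end{proposition}

\subsection{The complexity of bounded rank}

\begin{proposition}\label{prop:upper}
Fix $k\geq1$ and $d\geq0$. With all four operators allowed, \eval\ is in $\PSig$ under each of the following restrictions:
\begin{enumerate}
\item[(a)] $r^w_k(P)\leq d$;
\item[(b)] $|D|=1$ and $r^u_k(P)\leq d$;
\item[(c)] $D=\{(a,a,a)\}$, where $P$ is arbitrary and $d=0$.
\end{enumerate}
\end{proposition}

The first bound is exact, including the number of queries.

\begin{theorem}\label{thm:rank}
For all fixed $k\geq1$ and $d\geq0$, \eval\ is $\PSig$-complete for patterns over the four operators with $r^w_k(P)\leq d$. Hardness holds over $D_2$ with AND, OPT and FILTER.
\end{theorem}

\section{Conclusions}\label{sec:concl}

Unless $\mathrm{PH}=\mathrm{PSPACE}$, a hereditary class of shapes is PSPACE-hard exactly when it allows long chains of optionals with wide mandatory parts. When it does, two triples suffice for hardness, and Theorem~\ref{thm:main} identifies all the datasets that do.

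The dichotomy does not give the exact complexity inside PH of every hereditary class; we have determined it for the classes of Theorems~\ref{thm:ops} and~\ref{thm:rank}. It also does not cover restrictions on the positions of filters or on the sharing of variables. These are natural next questions.

\appendix

\section{Proofs and Intermediate Results}\label{app}

\subsection{Some technical results}

Let $|P|$ be the number of occurrences of triple patterns in $P$.

\begin{lemma}\label{lem:size}
A pattern $P$ has at most $(|P|\,|D|)^{w(P)}$ solutions over $D$, and at most $|P|^{u(P)}$ if $|D|=1$. Hence $\sem{P}_D$ is computable in polynomial time if $w(P)$ is bounded, or if $|D|=1$ and $u(P)$ is bounded.
\end{lemma}

\begin{proof}
Both bounds hold for triple patterns, and filters only remove solutions. Suppose the operands of a node have $n_1$ and $n_2$ solutions. An AND or OPT node then has at most $n_1\max\{1,n_2\}$ solutions, and the exponents add. A UNION node has at most $n_1+n_2$, and $x^e+y^e\leq(x+y)^e$ for $e\geq1$. This proves the bounds by induction. No subpattern has a larger measure than $P$, so bottom-up evaluation takes polynomial time. \qed
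\end{proof}

\begin{lemma}\label{lem:box}
Let $D$ be a box. Choose one representative in each sort. Let $h$ send the members of each sort to its representative and fix all other terms, so that $h(D)$ is a single triple. For every FILTER-free pattern $P$,
\[
\mu\in\sem{P}_D\iff h\circ\mu\in\sem{h(P)}_{h(D)},
\]
where $h(P)$ is obtained by applying $h$ to the terms in $P$.
\end{lemma}

\begin{proof}
A triple $\tau$ is in $D$ if and only if $h(\tau)\in h(D)$. This gives the claim for triple patterns. For a set $\Omega$ of mappings whose values are representatives, let $\Omega^*=\{\mu\mid h\circ\mu\in\Omega\}$. It remains to show that $*$ commutes with $\cup$, $\Join$ and $\smallsetminus$. For $\cup$ this is immediate.

For $\Join$, compatible mappings have compatible images. Conversely, if $h\circ\mu=\nu_1\cup\nu_2$ with $\nu_i\in\Omega_i$, then $\mu$ is the union of its restrictions to $\dom(\nu_1)$ and $\dom(\nu_2)$. These lie in $\Omega_1^*$ and $\Omega_2^*$.

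For $\smallsetminus$, we show that $\mu$ is compatible with a member of $\Omega^*$ if and only if $h\circ\mu$ is compatible with a member of $\Omega$. The forward direction is clear. If $h\circ\mu\sim\nu\in\Omega$, define $\nu'$ on $\dom(\nu)$ to agree with $\mu$ where $\mu$ is defined, and with $\nu$ elsewhere. Then $\nu'\sim\mu$ and $h\circ\nu'=\nu$. \qed
\end{proof}

The next lemma is standard (see~\cite{CS}); we include the short argument.

\begin{lemma}\label{lem:rounds}
A problem solvable in polynomial time with $O(\log n)$ rounds of parallel queries to a $\Sigma^p_{d+1}$ oracle is in $\PSig$.
\end{lemma}

\begin{proof}
Let $c_j$ be the number of positive answers in round $j$. Given $c_1,\dots,c_{i-1}$, a $\Sigma^p_{d+1}$ machine can reproduce the first $i-1$ rounds: in round $j$ it guesses $c_j$ queries and verifies that they are positive. It can therefore test whether $c_i\geq c$. Binary search finds $c_i$ with $O(\log n)$ queries. Once all the counts are known, one more query gives the output. \qed
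\end{proof}

A \emph{switch} for $D$ is a pair of patterns $\Yes(?X)$ and $\Any(?X)$, all of whose solutions bind $?X$, such that the respective sets $A$ and $B$ of values of $?X$ satisfy $\emptyset\neq A\subsetneq B$.

\begin{lemma}\label{lem:switch}
A dataset of type~2 has a switch whose two patterns have shape $\bullet$. A dataset of type~1 has one whose two patterns have shape $(\bullet\UNION\bullet)$. Filters are used only if they are allowed.
\end{lemma}

\begin{proof}
Let $A_i$ be the projection of $D$ on position $i$. Let $t_i$ consist of three distinct variables, with $?X$ in position $i$. The values of $?X$ in $\sem{t_i}$ form $A_i$. The first three cases below cover type~2.

Suppose $D\neq A_1\times A_2\times A_3$. Then there are $\tau\in D$, a position $i$ and $c\in A_i$ such that writing $c$ in position $i$ of $\tau$ gives a triple outside $D$. Otherwise, changing one position at a time would generate the whole product. Take $\Any=t_i$, and let $\Yes$ be $\tau$ with $?X$ in position $i$.

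Suppose $D=A_1\times A_2\times A_3$ is not a box. Then $\emptyset\neq A_i\cap A_j\subsetneq A_i$ for some $i,j$. Take $\Any=t_i$, and let $\Yes$ have $?X$ in positions $i$ and $j$ and another variable in the third position.

Suppose filters are allowed and $|D|\geq2$. Choose $i$ with $|A_i|\geq2$, and $c\in A_i$. Take $\Any=t_i$ and $\Yes=(t_i\FILTER\,?X=c)$.

Finally, under either convention a dataset of type~1 is a box with two disjoint sorts $A_i$ and $A_j$. Take $\Yes=(t_i\UNION t_i)$ and $\Any=(t_i\UNION t_j)$. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stairs} and Corollary~\ref{cor:two}}

Only hardness needs proof. Fix the kind $\theta$ and a switch from Lemma~\ref{lem:switch}. For the corollary, take a kind with operator OPT, $\Yes=(?X,a,a)$ and $\Any=(a,a,?X)$.

\paragraph{Steps act on Boolean functions.}
Let $\cX$ be a finite set of variables, large enough for the construction. We write its members in lower case and use them also as propositional variables. A mapping $\sigma:\cX\to B$ encodes the truth assignment $\bar\sigma$ in which $x$ is true if and only if $\sigma(x)\in A$. Every truth assignment is encoded by some $\sigma$. In each occurrence of $\Yes(x)$ or $\Any(x)$, the variables other than $x$ are renamed to be \emph{private}: they lie outside $\cX$ and occur nowhere else.

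For $Z\subseteq W\subseteq\cX$, let $K(W,Z)$ be the comb of kind $\theta$ on the following patterns:
\begin{itemize}
\item $\Yes(z)$ for $z\in Z$;
\item $\Any(x)$ for $x\in W\setminus Z$;
\item one copy of $\Any$ on a private variable, called the \emph{marker} of the step.
\end{itemize}
These patterns have solutions and share no variables, so AND and OPT both act on them as Cartesian product. Hence the restrictions to $\cX$ of the solutions of $K(W,Z)$ are exactly the mappings $\nu:W\to B$ with $\nu(Z)\subseteq A$.

All the patterns $P$ below are chains of such steps, so they have the required shape. Their solutions send the variables of $\cX$ that they bind into $B$. We say that $P$ \emph{defines} a Boolean function $f$ of $\cX$ if, for all $\sigma:\cX\to B$,
\[
f(\bar\sigma)=1\iff\sigma\text{ is compatible with some solution of }P.
\]
For instance, $K(\emptyset,\emptyset)$ defines the constant $1$.

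\begin{lemma}\label{lem:step}
If $P$ defines $f$ and $Y=\cX\setminus W$, then $K(W,Z)\OPT P$ defines
\[
\Big(\bigwedge_{z\in Z}z\Big)\wedge(f\vee\neg\exists Y f).
\]
\end{lemma}

\begin{proof}
A mapping $\sigma:\cX\to B$ is compatible with a solution of $K(W,Z)\OPT P$ if and only if some solution $\kappa\sim\sigma$ of $K(W,Z)$ satisfies one of the following:
\begin{enumerate}
\item[(i)] some solution of $P$ is compatible with both $\kappa$ and $\sigma$;
\item[(ii)] no solution of $P$ is compatible with $\kappa$.
\end{enumerate}
A solution $\kappa\sim\sigma$ exists if and only if $\sigma(Z)\subseteq A$. Its private variables do not occur in $P$, so a solution of $P$ is compatible with $\kappa$ exactly when it is compatible with $\sigma|_W$. Thus (i) says that $f(\bar\sigma)=1$. A solution of $P$ is compatible with $\sigma|_W$ exactly when it is compatible with some extension of $\sigma|_W$ to a mapping $\cX\to B$. Thus (ii) says that $\exists Yf$ is false at $\bar\sigma$. \qed
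\end{proof}

\paragraph{Five moves.}
Throughout the construction we keep a pattern $P$, a set $U\subseteq\cX$, and a truth assignment $\rho$ to some variables outside $U$. The pattern defines a function $f$ that depends only on $U\cup\dom(\rho)$. The \emph{current function} is the restriction $g=f|_\rho$, a function of $U$. A variable is \emph{new} if it lies outside $U\cup\dom(\rho)$. We start with $P=K(\emptyset,\emptyset)$, with $U$ and $\rho$ empty and $g=1$. There are three basic moves.

\begin{description}
\item[Freeze.] Replace $g$ by $g|_{x=c}$, for $x\in U$ and $c\in\{0,1\}$. This moves $x$ from $U$ to $\dom(\rho)$ and leaves $P$ unchanged.

\item[Conjoin.] If $g$ is satisfiable and $z$ is new, replace $g$ by $g\wedge z$ and add $z$ to $U$. To do so, prefix the step $K(\{z\},\{z\})$. Since $f$ is satisfiable and independent of $z$, the function $\exists(\cX\setminus\{z\})f$ is the constant $1$. By Lemma~\ref{lem:step} the new pattern defines $f\wedge z$.

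\item[Fill $Y$.] For $Y\subseteq U$, replace $g$ by $g\vee\neg\exists Yg$. To do so, prefix the step $K(\cX\setminus Y,\emptyset)$. The new pattern defines $f\vee\neg\exists Yf$, and this operation commutes with restriction by $\rho$.
\end{description}

Two further moves are composed of these.

\begin{description}
\item[Negate $Y$.] If $g$ is satisfiable and $Y\subseteq U$, replace $g$ by $\neg\exists Yg$. Conjoin a new $z$ and fill $Y\cup\{z\}$, which gives $(g\wedge z)\vee\neg\exists Yg$. Then freeze $z=0$. With $Y=\emptyset$ this is plain negation.

\item[Flip.] If $g=G\wedge H$, where $G$ and $H$ have disjoint sets of variables and $H$ is satisfiable, replace $g$ by $G\wedge\neg H$. Filling the variables of $H$ gives $(G\wedge H)\vee\neg G=\neg G\vee H$. This function is satisfiable, and we negate it.
\end{description}

Only new variables can be conjoined, whereas the clauses of a formula share variables. The next lemma overcomes this.

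\begin{lemma}\label{lem:cnf}
Let $\psi$ be a CNF formula with variables $x_1,\dots,x_n$ and clauses $C_1,\dots,C_m$. A sequence of $O(n+m)$ moves, computable in polynomial time, leads from the constant $1$ to $\neg\psi$.
\end{lemma}

\begin{proof}
Let the current function $G$ be satisfiable, and let $x,p,q,y$ be new. Put $H=q\wedge(\neg x\vee(p\wedge y))$. The following moves give the functions shown:
\[
\begin{array}{l@{\qquad}l}
\text{conjoin $p$ and $y$, then flip} & G\wedge\neg(p\wedge y)\\
\text{conjoin $x$, then flip} & G\wedge(\neg x\vee(p\wedge y))\\
\text{conjoin $q$} & G\wedge H\\
\text{fill $\{q,y\}$} & \neg G\vee H\vee(x\wedge\neg p)\\
\text{freeze $y=0$} & \neg G\vee(q\wedge\neg x)\vee(x\wedge\neg p)\\
\text{negate} & G\wedge(\neg x\vee p)\wedge(x\vee\neg q).
\end{array}
\]
Each flip is applied to the whole factor that accompanies $G$. The fourth line uses $\exists q\exists y(G\wedge H)=G\wedge(\neg x\vee p)$. All the functions and factors involved are satisfiable, so the moves are legal. Doing this $n$ times yields
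\[
\Gamma=\bigwedge_{i=1}^n(\neg x_i\vee p_i)\wedge(x_i\vee\neg q_i),
\]
and one more negation yields $\neg\Gamma$.

For a clause $C$, let $Y_C=\{p_i\mid x_i\in C\}\cup\{q_i\mid\neg x_i\in C\}$. Universal quantification of $p_i$ turns the conjunct $\neg x_i\vee p_i$ into $\neg x_i$. Universal quantification of $q_i$ turns $x_i\vee\neg q_i$ into $x_i$. Each resulting literal implies the conjunct that it replaces. Therefore
\[
\forall Y_C\,\Gamma=\Gamma\wedge\neg C.
\]
Let $G_j=\Gamma\wedge C_1\wedge\dots\wedge C_j$. The clauses mention no $p_i$ or $q_i$, so $\forall Y_{C_j}G_{j-1}=G_{j-1}\wedge\neg C_j$. Filling $Y_{C_j}$ thus turns $\neg G_{j-1}$ into
\[
\neg G_{j-1}\vee\forall Y_{C_j}G_{j-1}
=\neg G_{j-1}\vee(G_{j-1}\wedge\neg C_j)=\neg G_j.
\]
After $m$ fills the current function is $\neg(\Gamma\wedge\psi)$. Freezing all $p_i=1$ and all $q_i=0$ leaves $\neg\psi$. \qed
\end{proof}

\paragraph{The reduction.}
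Deciding the truth of a quantified Boolean sentence $\varphi=Q_1x_1\cdots Q_nx_n\,\psi$ with $\psi$ in CNF is PSPACE-complete~\cite{Sto}. Take two more variables $\alpha,\beta$, and apply Lemma~\ref{lem:cnf} to $\alpha\wedge(\beta\vee\psi)$. In CNF this formula has the clauses $\alpha$ and $\beta\vee C$, for $C$ a clause of $\psi$.

Consider any function obtained from it by negations and by quantifying variables $x_i$. It is constant on $\alpha=0$ and takes the opposite constant value on $\alpha=\beta=1$, so it is satisfiable. Hence the move Negate remains legal. Since $\exists x\,g=\neg(\neg\exists x\,g)$ and $\forall x\,g=\neg\exists x\,\neg g$, another $O(n)$ moves give the current function $\neg(\alpha\wedge(\beta\vee\varphi))$. Freeze $\alpha=1$ and $\beta=0$, and extend $\rho$ arbitrarily to all of $\cX$. The pattern $P$ now defines a function $f$ such that
\[
f(\rho)=0\iff\varphi\text{ is true}.
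\]

Let $P^*=K(\cX,\emptyset)\OPT P$. Choose a solution $\mu$ of the step $K(\cX,\emptyset)$ whose restriction to $\cX$ encodes $\rho$. It can be assembled from renamed copies of two fixed solutions of $\Any$. Every solution of $P$ binds the marker of the first step of $P$, and $\mu$ does not. Hence $\mu\in\sem{P^*}$ if and only if $\mu$ is compatible with no solution of $P$. This holds if and only if $f(\rho)=0$, that is, if and only if $\varphi$ is true.

The construction uses $|\cX|=O(n)$ variables and a linear number of steps, each of size $O(n)$. So $P^*$ and $\mu$ are computable in polynomial time. \qed

\subsection{Proof of Proposition~\ref{prop:ramsey}}

We treat $m=w$ and $m=u$ together. An \emph{atom} is $\bullet$ in the first case and $(\bullet\UNION\bullet)$ in the second.

First, every shape $s$ with $m(s)\geq1$ has a minor built from $m(s)$ atoms by AND and OPT. We argue by induction, the case $s=\bullet$ being clear. At an AND or OPT node, combine the minors of the two operands, deleting an operand if its measure is $0$. At a UNION node, keep an operand of measure $m(s)$ if there is one. If there is none, then $m=u$ and $u(s)=1$, and we shrink both operands to $\bullet$.

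Next, let $n\geq1$ and $k=2^{4n}$. If $m(s)>k$, then $s$ has a comb on $n$ atoms as a minor. Indeed, the minor just found is a binary tree with more than $2^{4n}$ atoms, so it has a path with at least $4n$ AND or OPT nodes. At least $n$ of them agree both in their operator and in the side that the path takes. Keep $n-1$ of these and shrink their operands off the path to atoms. Replace every other node of the path by its operand on the path.

Now suppose that for every $k$ some $s\in\cS$ has $r^m_k(s)>k$. Take $k=2^{4n}$. Some path of $s$ turns right at $4n$ or more OPT nodes whose left operands have measure above $k$. Each of these left operands has a comb on $n$ atoms as a minor, and for $n$ of the nodes these combs have the same kind. Replace the last of these $n$ nodes by its comb, shrink the left operands of the other $n-1$ to their combs, and replace each remaining node of the path by its operand on the path. The result is a staircase, forked if $m=u$, with $n$ steps of $n$ atoms each. It belongs to $\cS$.

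One of the four kinds occurs for infinitely many $n$. Every staircase of that kind (forked, if $m=u$) is a minor of one of those found. So $\cS$ is steep if $m=w$, and fork-steep if $m=u$. \qed

\subsection{Proof of Proposition~\ref{prop:upper}}

Subpatterns are understood as occurrences. Write $L_v$ and $R_v$ for the left and right operands of an OPT node $v$. Call $v$ \emph{light} if $w(L_v)\leq k$ in case~(a), if $u(L_v)\leq k$ in case~(b), and always in case~(c). The other OPT nodes are \emph{heavy}. For a subpattern $Q$, let $r(Q)$ be the largest number of heavy nodes at which a path in $Q$ turns right. In all three cases $r(Q)\leq d$.

\paragraph{Entries.}
Each light node $v$ has a set of \emph{keys}. In cases (a) and (b) the keys are the solutions of $L_v$, and we put $\key(\nu)=\nu$. By Lemma~\ref{lem:size} they can be listed in polynomial time. In case~(c) the only key is the empty mapping, and $\key(\nu)$ is always this mapping.

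An \emph{entry} is a pair $(v,\kappa)$ of a light node and one of its keys. It is \emph{unmatched} if no solution of $R_v$ is compatible with $\kappa$. Let $M^*$ be the set of unmatched entries. For $\nu\in\sem{L_v}$ we have
\[
\nu\in\sem{L_v}\smallsetminus\sem{R_v}\iff(v,\key(\nu))\in M^*.
\]
In case~(c) this holds because all mappings into $\{a\}$ are compatible.

For any set $M$ of entries, define $\sem{Q}^M$ by the same recursion as $\sem{Q}$, except that the value at a light node $v$ is
\[
(\sem{L_v}^M\Join\sem{R_v}^M)\cup\{\nu\in\sem{L_v}^M\mid(v,\key(\nu))\in M\}.
\]
By induction, $\sem{Q}^{M^*}=\sem{Q}$.

\paragraph{The oracle.}
Membership in $\sem{Q}^M$ is witnessed by a \emph{derivation}, which descends from the root of $Q$ as follows. It passes through filters, enters both operands of an AND and one operand of a UNION, and chooses a match for each triple pattern that it reaches. At an OPT node it either enters both operands, or enters the left one and \emph{skips} the right one. These choices determine a mapping at each node reached.

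The derivation is valid if all the compatibility and filter conditions hold and each skip is justified. Let $\nu$ be the mapping derived for $L_v$. A skip at a light node $v$ is justified if $(v,\key(\nu))\in M$. A skip at a heavy node $v$ is justified if no member of $\sem{R_v}^M$ is compatible with $\nu$.

A derivation has polynomial size, and $r(R_v)<r(Q)$ for every heavy node $v$ of $Q$. By induction on $e$, the following problem is therefore in $\Sigma^p_{e+1}$ for $r(Q)\leq e$: given $D$, $Q$, $M$ and $\kappa$, does $\sem{Q}^M$ contain a mapping compatible with $\kappa$? The same holds for the question whether $\mu\in\sem{Q}^M$.

\paragraph{The rounds.}
The \emph{stage} of a light node $v$, and of its entries, is
\[
\lfloor\log_2|R_v|\rfloor+r(R_v).
\]
There are $O(\log n)$ stages. We compute $M^*$ with one round of parallel queries per stage.

Let $M$ be the set of unmatched entries of stage less than $s$, assumed known. Let $v$ be a light node of stage $s$. Every light node inside $R_v$ has stage at most $s$. Any derivation for $R_v$ has two properties.
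\begin{enumerate}
\item If it skips at a heavy node $x$, then $r(R_x)<r(R_v)$. All light nodes inside $R_x$ therefore have stage less than $s$. So the justification of this skip does not depend on entries of stage $s$ or higher.

\item It skips at no more than one light node of stage $s$. Indeed, such a node $x$ has $\lfloor\log_2|R_x|\rfloor=\lfloor\log_2|R_v|\rfloor$, and hence $|R_x|>|R_v|/2$. But the skipped operands are pairwise disjoint.
\end{enumerate}
It follows that
\begin{equation}\label{eq:one}
\sem{R_v}=\sem{R_v}^M\cup\bigcup_{\varepsilon}\sem{R_v}^{M\cup\{\varepsilon\}},
\end{equation}
where $\varepsilon$ ranges over the unmatched entries of stage $s$ whose nodes lie inside $R_v$.

For all entries $(v,\kappa)$ and $\varepsilon$ of stage $s$, ask in parallel whether $\sem{R_v}^M$ contains a mapping compatible with $\kappa$, and whether $\sem{R_v}^{M\cup\{\varepsilon\}}$ does. These are polynomially many queries. By~(\ref{eq:one}), their answers determine the unmatched entries of stage $s$, working from the innermost nodes outwards, with no further queries.

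When $M^*$ is known, one last query decides whether $\mu\in\sem{P}^{M^*}$. Lemma~\ref{lem:rounds} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

The two PSPACE-complete cases follow from Theorem~\ref{thm:stairs} and the general PSPACE upper bound. If $\cS$ is not steep, Propositions~\ref{prop:ramsey} and~\ref{prop:upper}(a) put $\eval(\cS)$ in PH. This proves the last assertion and settles type~2.

Let $D$ have type~0 or~1. If filters are allowed, $D$ is a single triple. If they are forbidden, Lemma~\ref{lem:box} replaces $D$ by a single triple of the same type without changing the shape of the pattern. For type~1 with $\cS$ not fork-steep, apply Propositions~\ref{prop:ramsey} and~\ref{prop:upper}(b). For type~0, apply Proposition~\ref{prop:upper}(c). \qed

\subsection{Proof of Theorem~\ref{thm:rank}}\label{app:rank}

The upper bound is Proposition~\ref{prop:upper}(a). We prove hardness over $D_2$ for every $d$. For use in Theorem~\ref{thm:ops}, we prove at the same time $\PNP$-hardness over $D_1$ with OPT, UNION and FILTER; over $D_1$ we always take $d=0$.

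\paragraph{The oracle computation.}
Consider a polynomial-time machine that makes $O(\log^2n)$ queries to a $\Sigma^p_{d+1}$-complete oracle, and fix an input of length $n$. By clocking and padding we may assume that, whatever answers it receives, the machine asks $\ell$ groups of $\ell$ queries, where $1\leq\ell=O(\log n)$. We may also assume that the last group consists of copies of a fixed positive instance if the machine is about to accept, and of a fixed negative instance otherwise.

Let $N=2^\ell$, which is polynomial in $n$. Read the answers to a group as a number in $\{0,\dots,N-1\}$, with the first answer as the most significant bit. Let $b_i$ be the correct number for group $i$. The input is accepted if and only if $b_\ell=N-1$.

Call $(c_1,\dots,c_i)$ \emph{feasible} if, when the machine is given these answers, every query of group $i$ that is answered yes belongs to the oracle. Then $b_i$ is the largest $c$ such that $(b_1,\dots,b_{i-1},c)$ is feasible. Indeed, $b_i$ is feasible, and any larger $c$ answers yes to a negative query at the first bit where it differs from $b_i$.

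Feasibility is a $\Sigma^p_{d+1}$ predicate. The standard translation into quantified Boolean formulas~\cite{Sto,Wra} gives, in polynomial time, a $\Pi_d$ formula $\chi_i(Z_1,\dots,Z_i,Y)$ such that $\exists Y\chi_i$ expresses it. Here each $Z_h$ is a block of $\ell$ variables, read as a number, and $\Pi_0$ means quantifier-free.

\paragraph{Formulas as patterns.}
Let $\langle X\rangle=(?X,a,a)$. Over both datasets its only solution is $?X\mapsto a$. Over $D_2$, let $\bit(X)=(a,a,?X)$, and read $X$ as true when $?X=a$. Over $D_1$, let $\bit(X)=((a,a,a)\UNION\langle X\rangle)$, and read $X$ as true when $?X$ is bound. In both cases propositional formulas become filter conditions. Let $\bits(W)$ be the AND of $\bit(X)$ over $X\in W$. All conjunctions are associated to the left.

Let $\chi$ be a $\Pi_d$ formula whose free variables lie in $W$ and whose bound variables lie outside $W$. We define a pattern $T(\chi,W)$ whose solutions are exactly the encodings of the assignments to $W$ that satisfy $\chi$. If $d=0$, it is $\bits(W)\FILTER\chi$. Otherwise write $\chi=\neg\exists Y'\chi'$ with $\chi'$ in $\Pi_{d-1}$, take a new variable $G$, and let $T(\chi,W)$ be
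\[
\big(\bits(W)\OPT(T(\chi',W\cup Y')\AND\langle G\rangle)\big)\FILTER\neg\bound(?G).
\]
Over $D_2$, the filter keeps exactly the assignments to $W$ that have no extension satisfying $\chi'$. The pattern has $d$ OPT nodes, so its rank $r^w_k$ is at most $d$. Let $T_i=T(\chi_i,Z_1\cup\dots\cup Z_i\cup Y)$.

\paragraph{Computing the maxima.}
Take new variables $E_{i,j}$ for $1\leq i\leq\ell$ and $0\leq j\leq N$. Define patterns $J_1,\dots,J_\ell$ in turn by
\begin{align*}
Q_{i,0}&=(T_i\AND\langle E_{i,0}\rangle\AND J_1\AND\cdots\AND J_{i-1})\FILTER\lambda_i,\\
Q_{i,j}&=\langle E_{i,j}\rangle\OPT\big(Q_{i,j-1}\FILTER(\neg\bound(?E_{i,0})\vee Z_i\geq j)\big),\\
J_i&=Q_{i,N},
\end{align*}
where $1\leq j\leq N$ and
\[
\lambda_i=\bigwedge_{h<i}\ \bigwedge_{j=1}^{N}\big(\bound(?E_{h,j})\leftrightarrow Z_h<j\big).
\]
The filter $\lambda_1$ is omitted. Comparisons of a block with a constant are written as propositional formulas.

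We claim that $J_i$ has exactly one solution, and that its domain is $\{?E_{i,j}\mid b_i<j\leq N\}$. Assume this for all $h<i$. Then $\lambda_i$ says precisely that $Z_h=b_h$ for all $h<i$. So $Q_{i,0}$ has solutions, all of them bind $?E_{i,0}$, and the largest value of $Z_i$ among them is $b_i$. Now follow the chain.
\begin{itemize}
\item For $1\leq j\leq b_i$, the right operand of $Q_{i,j}$ has solutions. Hence the solutions of $Q_{i,j}$ are those of $Q_{i,0}$ with $Z_i\geq j$, extended to $?E_{i,1},\dots,?E_{i,j}$.
\item For $j=b_i+1$, which is at most $N$, the right operand has no solution. The only solution of $Q_{i,j}$ is then $?E_{i,j}\mapsto a$.
\item For larger $j$, the single solution leaves $?E_{i,0}$ unbound. It passes the filter and is extended to $?E_{i,j}$.
\end{itemize}
This proves the claim. The input is therefore accepted if and only if the mapping $?E_{\ell,N}\mapsto a$ belongs to $\sem{J_\ell}$.

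For some polynomial $p$, the length of $J_i$ is at most $p(n)$ plus the total length of $J_1,\dots,J_{i-1}$. So $J_\ell$ has length at most $2^\ell p(n)=Np(n)$, and it can be built in polynomial time. Every OPT node outside the patterns $T_i$ has a left operand of width~$1$. Hence $r^w_k(J_\ell)\leq d$, which proves the theorem.

Over $D_1$, all solutions are compatible with one another, and the right operand of every AND in the construction has a solution. Every AND can therefore be replaced by OPT. This gives the additional hardness result. \qed

\subsection{Proof of Theorem~\ref{thm:ops}}

The shapes of the patterns over $O$ form a hereditary class. It is steep because $\mathrm{OPT}\in O$, and it is fork-steep if also $\mathrm{UNION}\in O$. Theorem~\ref{thm:main} gives all the PSPACE entries.

In the remaining entries $D$ has type~0 or~1. For the upper bounds we may assume that $D$ is a single triple, using Lemma~\ref{lem:box} when filters are forbidden. Without UNION we have $u(P)=0$, so Lemma~\ref{lem:size} gives polynomial time. For type~0 with UNION and FILTER, the upper bound is Proposition~\ref{prop:upper}(c), and the lower bound was proved in Section~\ref{app:rank}.

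There remains type~0 with UNION and without FILTER. Over $\{(a,a,a)\}$ all solutions are compatible, so the subpatterns that have solutions can be found bottom-up in polynomial time. An AND has a solution exactly when both operands do, a UNION when some operand does, and an OPT when its left operand does. Replace each $P_1\OPT P_2$ by $P_1\AND P_2$ if $P_2$ has a solution, and by $P_1$ otherwise. This preserves the solutions. Evaluation of the resulting OPT-free pattern is in NP, by guessing one operand of each UNION.

For hardness we adapt the covering reduction of~\cite{SML}. Take a CNF formula, and a variable $?C$ for each of its clauses $C$. For a literal $l$, let $P_l$ be an OPT comb on $(a,a,a)$ and the patterns $(?C,a,a)$ with $l\in C$. Let $P$ be an OPT comb on the patterns $P_x\UNION P_{\neg x}$, one for each propositional variable $x$. Over $\{(a,a,a)\}$ every subpattern has a solution, so each OPT acts as AND. The solutions of $P$ thus correspond to truth assignments, and each binds the variables of the clauses that its assignment satisfies. The mapping that sends every $?C$ to $a$ is a solution if and only if the formula is satisfiable. By Lemma~\ref{lem:box}, the same holds over any box with one sort, taking $a$ as its representative. \qed

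\end{document}
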